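# Tight Limits of Precomputed Speed Profiles for Online Execution of a Stochastic DAG Task

Claude

*Autonomous unpublished manuscript*

## Abstract

A task made of jobs with independent, bounded random sizes, arranged in a Directed Acyclic Graph (DAG) of depth $L$, must meet a hard deadline. The processor has unbounded speed $s$ and power $s^\alpha$, with $\alpha\ge2$ fixed. Anselmi, Gaujal and Gottlieb minimize the mean energy by tailoring the speed profile of each job to everything that may follow it. We determine how much of this tailoring can be avoided.

Suppose that $2^b$ profiles are prepared for each job size distribution, and that the scheduler selects and rescales one of them when a job starts. For large $L$ and $b\le L^{1/8}$, we prove that the best worst-case ratio to the optimal energy is
$$1+\Theta(\min\{t,t^2\}),\qquad t=\frac{\ln L}{1+b}.$$
With one profile, it is $((1-1/\alpha)^\alpha+o(1))\ln L$. These lower bounds use size-dependent routing and jobs of widely different scales. With size-independent routing, one explicit profile achieves the ratio $2^{\alpha-1}$, which is optimal for $\alpha=2$. We also show that on $K$ sequential jobs the heuristics Superjob, Adapt and d-Sweep have worst-case ratios $K^{\alpha-1}$, $\Theta(K^{\alpha-1})$ and $\Theta(K^{1-1/\alpha})$, respectively.

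**Keywords:** Energy minimization, online scheduling, speed profile, lower bounds, metric entropy.

## 1 Introduction

A processor that executes a job of unknown size can save energy by varying its speed as the work progresses. For an isolated job, the best speed profile has a closed form [2]. For a flowchart of jobs sharing one deadline, Anselmi, Gaujal and Gottlieb [1] characterize the optimal policy by one differential equation per job. They approximate it in time $O(AN)$, where $A$ is the number of edges and $N$ is the size of a uniform grid.

The equation of a job involves its successors, so the same job needs different profiles in different tasks. In this work, we ask how far this solution can be simplified, and we answer with matching lower and upper bounds.

### 1.1 Motivation and Practical Relevance

*Is the optimal policy needed?* Three simpler policies are discussed in [1]: Superjob, Adapt and d-Sweep. In the counterexample given there, Adapt loses about $0.8\%$ and d-Sweep about $1.8\%$. This leaves open whether they are always nearly optimal.

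*Why precomputed profiles?* A job is often a piece of code used by many tasks. It is convenient to equip it with a few speed tables once, so that the scheduler only chooses a table and a multiplier. The d-Sweep policy works in this way with one table. So does, with more tables, any numerical scheme that stores profiles with finite precision. A lower bound on the number of tables therefore applies to every choice of grid and interpolation rule.

### 1.2 Contribution

The power function is $s^\alpha$ with $\alpha\ge2$, and all implicit constants depend only on $\alpha$. Ratios are taken with respect to the optimal online policy. We obtain the following results.

- On $K$ sequential jobs, the worst-case ratio is exactly $K^{\alpha-1}$ for Superjob, $\Theta(K^{\alpha-1})$ for Adapt and $\Theta(K^{1-1/\alpha})$ for d-Sweep (Theorems 4 and 5). The last lower bound holds for identically distributed jobs.
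- If routing does not depend on job sizes, adding a suitable constant to the profile of d-Sweep brings its ratio down to $2^{\alpha-1}$. No single profile guarantees less than $2$ at all depths (Theorem 6).
- With size-dependent routing, as allowed in [1], the best single profile has ratio $(1-1/\alpha)^\alpha\ln L+O(\ln\ln L)$ at depth $L$ (Theorem 7).
- Our main result covers $2^b$ profiles in this general setting. For large $L$ and $b\le L^{1/8}$, the best ratio is $1+\Theta(\min\{t,t^2\})$, where $t=\ln L/(1+b)$ (Theorem 8).
- Consequently, for large $L$ and $L^{-1/5}\le\varepsilon\le1$, a ratio of $1+\varepsilon$ takes $\Theta(\varepsilon^{-1/2}\ln L)$ bits per job. A uniform grid needs $N=\Omega(L^{1-1/\alpha})$ cells even for a constant ratio (Corollary 9).

The lower bounds in the last three items use lines of uniformly distributed jobs of rapidly increasing scales, where the task may stop after any job.

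### 1.3 Organization

Section 2 discusses earlier work and Section 3 sets up the model. Section 4 reduces the comparison of policies to a comparison of probability densities. Section 5 treats sequential jobs, Section 6 treats general DAGs, and Section 7 lists open questions.

## 2 Related Work

**Single-Job Scheduling.** The optimal profile for one stochastic job is due to Lorch and Smith [2]. We use the running time of this profile as a coordinate in which all jobs can be compared.

**Multi-Job Scheduling.** Speed policies for sequences of stochastic jobs were developed by Zhang et al. [3] and Lu et al. [4]; d-Sweep is attributed to the latter in [1]. Xu, Mossé and Melhem [5, 6] study speed changes within jobs and between jobs, for both ideal and realistic processors. We use the flowchart model and the optimality recursion of [1].

**Decisions Described by Few Bits.** Armstrong [7] studies finite codebooks of schedules for a one-stage quadratic load-balancing problem. In online computation with advice [8], the bits may reveal the future input. Our bits describe only the known structure of the task and reveal nothing about future sizes.

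**Monotone Densities and Convex Functions.** We borrow several classical ideas. The envelope $1/x$ of monotone densities underlies universal coding of the integers [9]. Perturbing a monotone density on geometric cells follows Birgé's approach to minimax lower bounds [10]. Inequality (10) below is Hardy's inequality with a negative exponent, which goes back to Knopp [11]. We also use Bronshtein's entropy bound for convex functions [12, 13].

**Positioning of our Work.** We know of no earlier worst-case ratios for the three heuristics, nor of earlier bounds on the number of profiles that a job needs. Our main tool is a family of tasks that turns a mismatch between two densities into a loss of energy of essentially the same size (Lemma 2 and Proposition 3).

## 3 Energy-Optimization Framework

### 3.1 Processing Unit

Every positive speed $s$ is available, and one unit of work at speed $s$ costs $s^{\alpha-1}$. Speed changes are free. We write
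$$q:=\frac1{\alpha-1}\le1,\qquad \gamma:=1-\frac1\alpha=\frac1{1+q}.$$

### 3.2 Task

A job has a bounded random size $W\ge0$, not almost surely zero. Its distribution is $F$, its essential supremum is $W^{\max}$, and $F^c(w):=\mathbb P(W>w)$.

A task $G$ is a finite DAG of jobs with independent sizes. Execution starts with $J_1$. After $J_i$, it moves to a successor $J_j$ with probability $p_{ij}(W_i)$, and it stops with the remaining probability. The *depth* is the largest number of jobs on a path. Routing is *size-independent* if all the $p_{ij}$ are constant. Jobs are *sequential* if $J_1,\dots,J_K$ are all executed, in this order.

### 3.3 Scheduler

The scheduler knows the task and learns each size when the job completes. It must finish by the deadline $D$ almost surely.

A *profile* for a job is a measurable function $s:[0,W^{\max})\to(0,\infty)$ giving the speed after $w$ units of work. Its mean energy, assumed finite, and its running time are
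$$e(s):=\int_0^{W^{\max}}s(w)^{\alpha-1}F^c(w)\,dw,\qquad \tau_s(w):=\int_0^w\frac{du}{s(u)}.$$

A *library* $\mathcal S$ assigns a set of profiles $\mathcal S(F)$ to each distribution $F$. A policy *uses* $\mathcal S$ if it runs each job of distribution $F$ with a profile $\lambda s$, where $s\in\mathcal S(F)$ and $\lambda>0$. Both $s$ and $\lambda$ are chosen when the job starts, with full knowledge of the task and of the past.

### 3.4 Problem Statement

Let $\mathcal E^*_G$ be the infimum of the mean energy over all online policies, and let $\mathcal E^{\mathcal S}_G$ be the infimum over those that use $\mathcal S$. Both are proportional to $D^{1-\alpha}$, so we fix $D=1$. For integers $L\ge1$ and $b\ge0$, we study
$$R(L,b):=\inf_{\mathcal S:\ |\mathcal S(F)|\le2^b\ \forall F}\ \ \sup_{G\text{ of depth}\le L}\ \frac{\mathcal E^{\mathcal S}_G}{\mathcal E^*_G}.$$
The library may depend on $L$, $b$ and $\alpha$. The multiplier $\lambda$ is not counted in the $b$ bits.

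## 4 Existing Results and Preliminaries

### 4.1 Optimal Policies

For a job $J$, let
$$c:=\int_0^{W^{\max}}F^c(w)^{1/\alpha}\,dw,$$
which is denoted $C_J(W^{\max})$ in [1]. If the job is alone, its optimal profile is $c\,F^c(w)^{-1/\alpha}$, with energy $c^\alpha$ [2].

For a general task, the optimality principle [1, Sections 5 and 6] gives $\mathcal E_G^*=C_1$, where
$$C_i=\inf_{s:\ \tau_s(W_i^{\max})\le1}\left\{e(s)+\mathbb E\,\frac{\sum_jp_{ij}(W_i)\,C_j}{(1-\tau_s(W_i))^{\alpha-1}}\right\},\tag{1}$$
with the convention $0/0=0$. Restricting each infimum to multiples of the profiles in $\mathcal S(F_i)$ gives the recursion for $\mathcal E^{\mathcal S}_G$.

### 4.2 The Shape of a Profile

The function
$$x(w):=\frac1c\int_0^wF^c(u)^{1/\alpha}\,du$$
is an increasing concave bijection from $[0,W^{\max}]$ onto $[0,1]$. We call $X:=x(W)$ the *normalized size* of the job.

A positive integrable function $f$ on $(0,1)$ and a number $a>0$ define the profile
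$$s(w)=\frac ca\,F^c(w)^{-1/\alpha}f(x(w))^q.$$
A change of variable gives
$$e(s)=c^\alpha a^{1-\alpha}\int_0^1f,\qquad \tau_s(W)=a\,\theta_f(X),\qquad\text{where }\ \theta_f(x):=\int_0^xf^{-q}.\tag{2}$$

Every profile arises from a pair $(f,a)$ with $\int f=1$, namely from
$$f(x(w))=\frac{c\,s(w)^{\alpha-1}F^c(w)^\gamma}{e(s)}.\tag{3}$$
We call this probability density the *shape* of $s$. Rescaling $s$ changes $a$ and preserves the shape. The single-job optimum has shape $f\equiv1$.

By Jensen's inequality, for every interval $I$,
$$\int_If^{-q}\ge|I|^{1+q}\Big(\int_If\Big)^{-q}.\tag{4}$$
In particular, every shape satisfies $\theta_f(x)\ge x^{1+q}$. Hence the feasibility condition $a\theta_f(1)\le1$ implies $a\le1$ and $e(s)\ge c^\alpha$.

### 4.3 From Shapes to Tasks

The first lemma yields upper bounds. It lets a library lose a little time on each job.

**Lemma 1** *Let $\mathcal H$ be a set of positive functions on $(0,1)$, each with integral at most $H$, and let $u,v\ge0$. Assume that for every nonincreasing shape $f$, some $h\in\mathcal H$ satisfies $\theta_h\le u\theta_f+v$ on $[0,1]$. Then the library defined by $\mathcal H$ has ratio at most $H(u+Lv)^{\alpha-1}$ on every task of depth at most $L$.*

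*Proof* Fix $\kappa>1$. For each job, choose a shape $f_i$ and a number $a_i$ that attain the infimum in (1) within a factor $\kappa$. Replacing $f_i$ by its nonincreasing rearrangement preserves the energy and does not increase $\theta_{f_i}$ at any point. We may thus assume that $f_i$ is nonincreasing.

Consider the reference policy that runs $J_i$ with $(f_i,ra_i)$ when time $r$ remains. By backward induction, its energy is at most $\kappa^L\mathcal E_G^*$.

Let $h_i\in\mathcal H$ correspond to $f_i$. Run $J_i$ with $(h_i,ra_i)$, where $r$ is the time that would remain under the reference policy. This time is a function of the observed sizes. By (2), the energy grows by a factor at most $H$. Since $ra_i\le1$, each job takes at most $u$ times its reference time, plus $v$. The task therefore ends by time $u+Lv$. Multiply all speeds by $u+Lv$ and let $\kappa\to1$. □

The second lemma yields lower bounds. Take $L$ jobs whose normalized sizes $X_1,\dots,X_L$ have a common law. Let $\nu$ be a probability measure with density $\rho$ with respect to this law, and assume that $\rho\le(c_{k+1}/c_k)^\alpha$ for all $k<L$. The *$\nu$-line* is the task that moves from $J_k$ to $J_{k+1}$ with probability
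$$(c_k/c_{k+1})^\alpha\rho(X_k)$$
and stops otherwise. If the jobs are identically distributed and $\rho\equiv1$, this is a sequential task.

**Lemma 2** *Let $G$ be a $\nu$-line. Assume that every shape $f$ offered by $\mathcal S$ for its jobs satisfies $\int\theta_f\,d\nu\ge\vartheta>0$. Then, for every shape $h$ with $\theta_h(1)<\infty$ and every $\eta\in(0,1)$,*
$$\frac{\mathcal E^{\mathcal S}_G}{\mathcal E^*_G}\ge\left(\frac{\vartheta}{(1-\eta)^{-\alpha}\int\theta_h\,d\nu+\theta_h(1)/(\eta L)}\right)^{\alpha-1}.$$

*Proof* Let $B_j$ be the least energy under $\mathcal S$ for the last $j$ jobs of the line, divided by $c_{L-j+1}^\alpha$, and let $B_0=0$. By (1), (2) and the choice of routing,
$$B_j=\inf_{(f,a):\ a\theta_f(1)\le1}\left\{a^{1-\alpha}+B_{j-1}\int(1-a\theta_f)^{1-\alpha}\,d\nu\right\},\tag{5}$$
where $f$ ranges over the offered shapes. Define $B_j^*$ in the same way with all shapes allowed.

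We first show that $B_j\ge j^\alpha\vartheta^{\alpha-1}$. For a feasible pair, $y:=a\vartheta\le1$. By induction and Jensen's inequality, the expression in (5) is at least
$$\vartheta^{\alpha-1}\left(y^{1-\alpha}+(j-1)^\alpha(1-y)^{1-\alpha}\right).$$
This is minimized at $y=1/j$, where it equals $j^\alpha\vartheta^{\alpha-1}$.

Next, set $d:=(1-\eta)^{-\alpha}\int\theta_h\,d\nu$ and $T_j:=\theta_h(1)/\eta+jd$. The pair $(h,1/T_j)$ is feasible, since $\theta_h/T_j\le\eta$. By the mean value theorem and then by convexity,
$$\int\Big(1-\frac{\theta_h}{T_j}\Big)^{1-\alpha}d\nu\le1+(\alpha-1)\frac d{T_j}\le\Big(1-\frac d{T_j}\Big)^{1-\alpha}=\Big(\frac{T_j}{T_{j-1}}\Big)^{\alpha-1}.$$
Induction in (5) now gives $B_j^*\le jT_j^{\alpha-1}$. Hence $B_L/B_L^*\ge(L\vartheta/T_L)^{\alpha-1}$, as claimed. □

Size-dependent routing lets us choose $\nu$ almost freely. Call *target* a nonincreasing, right-continuous step function $g$ on $[0,1]$ that has integral one and vanishes near $1$. For a shape $f$, define
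$$\Delta(g,f):=\int_0^1g^{1+q}f^{-q}.$$
A job is *uniform* if its size is uniformly distributed on $[0,W^{\max}]$.

**Proposition 3** *Let $\mathcal T$ be a finite set of targets bounded by $M$. Assume that for each uniform job there is $g\in\mathcal T$ such that $\Delta(g,f)\ge\Delta_0>0$ for all the shapes $f$ that $\mathcal S$ offers for this job. Then, for every $\eta\in(0,1)$,*
$$\sup_G\frac{\mathcal E^{\mathcal S}_G}{\mathcal E^*_G}\ge\left(\frac{\Delta_0}{(1-\eta)^{-\alpha-q}+(M/\eta)^{1+q}/L}\right)^{\alpha-1},$$
*where $G$ ranges over lines of $L$ uniform jobs.*

*Proof* For $g\in\mathcal T$, let $Y_g$ be a random variable with $\mathbb P(Y_g>x)=(g(x)/g(0))^{1+q}$. It takes finitely many values, all in $(0,1)$. By Fubini's theorem,
$$\mathbb E\,\theta_f(Y_g)=g(0)^{-1-q}\Delta(g,f).$$

Let $\nu_g$ be the law of $Y_g+\zeta U$, where $U$ is independent and uniform on $[0,1]$. For small $\zeta>0$, every $\nu_g$ is supported in $[0,1]$ and has Lebesgue density at most $1/\zeta$. Every uniform job satisfies $\mathbb P(X>x)=(1-x)^{\alpha/(\alpha+1)}$, so $X$ has density at least $1/2$. Thus $\nu_g$ has density at most $2/\zeta$ with respect to the law of $X$.

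Consider the uniform jobs with $W^{\max}=(2/\zeta)^j$, $j\ge1$. Since $\mathcal T$ is finite, $L$ of them satisfy the assumption with the same $g$. Taken in increasing order, they form a $\nu_g$-line. Each $\theta_f$ is nondecreasing, so we may take $\vartheta=g(0)^{-1-q}\Delta_0$ in Lemma 2.

Let $h:=(1-\eta)g+\eta$. Then $\theta_h$ is $\eta^{-q}$-Lipschitz and $\Delta(g,h)\le(1-\eta)^{-q}$. Therefore,
$$\theta_h(1)\le\eta^{-q},\qquad\int\theta_h\,d\nu_g\le(1-\eta)^{-q}g(0)^{-1-q}+\zeta\eta^{-q}.$$
Apply Lemma 2, use $g(0)\le M$, and let $\zeta\to0$. □

## 5 Worst-Case Ratios for Sequential Jobs

All the lower bounds in this section use sequential jobs. The upper bounds in Sections 5.2 and 5.3 also apply to DAGs.

### 5.1 The Superjob and Adapt Policies

Let $S_k:=W_k+\dots+W_K$. *Superjob* follows the single-job optimal profile of $S_1$ throughout. *Adapt* runs each $J_k$ with the single-job optimal profile of $S_k$ for the remaining time.

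**Theorem 4** *Over tasks of $K$ sequential jobs,*
$$\sup_G\frac{\mathcal E_G^{\rm Superjob}}{\mathcal E^*_G}=K^{\alpha-1},\qquad \frac{K^{\alpha-1}}\alpha\le\frac1K\sum_{j=1}^Kj^{\alpha-1}\le\sup_G\frac{\mathcal E_G^{\rm Adapt}}{\mathcal E^*_G}\le K^{\alpha-1}.$$

*Proof* The functional $\Lambda(Y):=\int_0^\infty\mathbb P(|Y|>w)^{1/\alpha}dw$ is a Lorentz norm, so it is subadditive [15]. Also, (1) gives $\mathcal E_G^*\ge\sum_kc_k^\alpha$. Hence
$$\mathcal E_G^{\rm Superjob}=\Lambda(S_1)^\alpha\le\Big(\sum_kc_k\Big)^\alpha\le K^{\alpha-1}\mathcal E^*_G.$$

The two policies agree on $J_1$. Once $J_1$ completes, the rest of the Superjob profile is a feasible profile for $S_2$ in the remaining time. It thus costs at least as much as restarting Superjob on $J_2,\dots,J_K$. By induction, $\mathcal E_G^{\rm Adapt}\le\mathcal E_G^{\rm Superjob}$.

For the lower bounds, let $W_k=\varepsilon^{-k}$ with probability $\varepsilon^{\alpha k}$, and $W_k=0$ otherwise. We let $\varepsilon\to0$. In (1), use the constant speed for which $\tau_s(W_k^{\max})=1-\varepsilon$. This gives
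$$C_k\le(1-\varepsilon)^{1-\alpha}+(1+\varepsilon)C_{k+1},$$
with $C_{K+1}=0$. So $\mathcal E_G^*\le K+o(1)$.

For $j\ge k$ and $\varepsilon^{1-j}\le w<\varepsilon^{-j}$, we have $\mathbb P(S_k>w)\ge\varepsilon^{\alpha j}$. Therefore $\Lambda(S_k)\ge(1-\varepsilon)(K-k+1)$. Taking $k=1$ settles Superjob.

Adapt runs $J_k$ at speed at least
$$\Lambda(S_k)\,\mathbb P(S_k>0)^{-1/\alpha}\ge(1-o(1))(K-k+1)\,\varepsilon^{-k}.$$
Since $\mathbb EW_k=\varepsilon^{(\alpha-1)k}$, it spends at least $(1-o(1))(K-k+1)^{\alpha-1}$ on $J_k$. Summing over $k$ completes the proof. □

For two jobs and $\alpha=3$, the setting of the counterexample in [1], Adapt can thus lose a factor arbitrarily close to $5/2$.

### 5.2 The d-Sweep Policy

The *d-Sweep* policy gives each job an intermediate deadline and runs it with its single-job optimal profile. We allow the best online choice of these deadlines. This is the library whose only shape is $f\equiv1$.

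For $L\ge2$ and $z\in(0,1)$, let $G_{L,z}$ consist of $L$ sequential jobs, each distributed as
$$W=\begin{cases}z&\text{with probability }1-1/L,\\ z+(1-z)L^{1/\alpha}&\text{with probability }1/L.\end{cases}$$
Here $c=1$ and $X\in\{z,1\}$. Let $\nu$ be the law of $X$, and let $h=(1-\eta)z^{-1}\mathbf 1_{[0,z)}+\eta$. Then $\theta_h(z)\le(1-\eta)^{-q}z^{1+q}$ and $\theta_h(1)\le\eta^{-q}$. If $\mathcal S$ offers the single shape $f$ for this job, Lemma 2 gives
$$\frac{\mathcal E^{\mathcal S}_{G_{L,z}}}{\mathcal E^*_{G_{L,z}}}\ge\left(\frac{(1-\eta)^{\alpha+q}\,\theta_f(z)}{z^{1+q}+2\eta^{-1-q}/L}\right)^{\alpha-1}.\tag{6}$$

**Theorem 5** *The ratio of d-Sweep is at most $L^{1-1/\alpha}$ on every task of depth at most $L$. It is $\Omega(L^{1-1/\alpha})$ on some task of $L$ identically distributed sequential jobs.*

*Proof* For any shape $f$, the weighted AM–GM inequality and (4) give
$$x\le\gamma L^{1/\alpha}x^{1+q}+(1-\gamma)L^{-\gamma}\le\gamma L^{1/\alpha}\theta_f(x)+(1-\gamma)L^{-\gamma}.$$
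Lemma 1 thus applies to $h\equiv1$, with $H=1$ and $u+Lv=L^{1/\alpha}$. This proves the upper bound.

For the lower bound, take $f\equiv1$, $z=L^{-\gamma}$ and $\eta=1/2$ in (6). Since $z^{1+q}=1/L$, the ratio is $\Omega((Lz)^{\alpha-1})=\Omega(L^\gamma)$. □

### 5.3 A Profile with Bounded Ratio

The polynomial loss of d-Sweep comes from its choice of profile. Writing $\mu:=\mathbb EW$, consider instead
$$\sigma(w):=\mu^{-q}+c^{-q}F^c(w)^{-1/\alpha}.$$

**Theorem 6** *The library $\{\sigma\}$ has ratio at most $2^{\alpha-1}$ on every task with size-independent routing. Conversely, every library with one profile per distribution has ratio at least $2-o(1)$, as $L\to\infty$, on some task of at most $L$ identically distributed sequential jobs.*

*Proof* *Upper bound.* Each term of $\sigma$ has norm one in $L^{\alpha-1}(F^c(w)dw)$, so $e(\sigma)\le2^{\alpha-1}$. With size-independent routing, each step of (1) has the form
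$$V=\inf_s\left\{e(s)+\phi^\alpha\,\mathbb E(1-\tau_s(W))^{1-\alpha}\right\}$$
for a constant $\phi\ge0$. We claim that there is a number $m\ge c^\alpha$ such that $\tilde s:=m^q\sigma$ satisfies
$$m+\phi^\alpha\,\mathbb E(1-\tau_{\tilde s}(W))^{1-\alpha}\le V.\tag{7}$$
This profile is feasible because $\tilde s\ge c\,(F^c)^{-1/\alpha}$, and its energy is at most $2^{\alpha-1}m$. The upper bound then follows from (7) by backward induction on the DAG.

If $\phi=0$, take $m=c^\alpha$. Let $\phi>0$, and assume first that $W$ has finite support. By Jensen's inequality, we may keep the speed constant between consecutive points of $\{0\}\cup\operatorname{supp}W$. The times spent on these intervals range over a simplex, and the objective tends to infinity at its boundary. So there is an interior minimizer $s$. With $Y:=\phi/(1-\tau_s(W))$, its first-order conditions read
$$s(w)F^c(w)^{1/\alpha}=\|Y\mathbf 1_{\{W>w\}}\|_\alpha.\tag{8}$$

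Let $m:=e(s)\ge c^\alpha$. Since $Y\ge\phi$, (8) gives $s\ge\phi$, and hence $m\ge\mu\phi^{\alpha-1}$. Moreover, $Y-\phi=Y\tau_s(W)$. Minkowski's integral inequality and (8) then give
$$\|Y-\phi\|_\alpha\le\int_0^{W^{\max}}\frac{\|Y\mathbf 1_{\{W>w\}}\|_\alpha}{s(w)}\,dw=c.$$
By the triangle inequality in (8),
$$s(w)\le\phi+c\,F^c(w)^{-1/\alpha}\le m^q\sigma(w).$$
Thus $\tau_{\tilde s}\le\tau_s$, which proves (7).

For a general $W$, apply this to $W^{(n)}:=2^{-n}\lfloor2^nW\rfloor$ for large $n$. The corresponding quantities satisfy $c_n^\alpha\le m_n\le V_n\le V$, $\mu_n\to\mu$, $c_n\to c$, and $F_n^c\to F^c$ pointwise. Along a subsequence, $m_n\to m\ge c^\alpha$. Fatou's lemma gives $\tau_{\tilde s}(W)\le\liminf_n\tau_{\tilde s_n}(W^{(n)})$, and a second application gives (7).

*Lower bound.* Take $z=\eta=1/\ln L$. Let $f$ be the shape offered for the jobs of $G_{L,z}$, and let $\pi:=\int_0^zf$. By (4) and (6), the ratio on $G_{L,z}$ is at least $(1-o(1))/\pi$. On one such job alone, the ratio is
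$$\theta_f(1)^{\alpha-1}\ge\frac{(1-z)^\alpha}{1-\pi}.$$
One of $\pi$ and $1-\pi$ is at most $1/2$, which completes the proof. □

## 6 Worst-Case Ratios for Tasks with a DAG Structure

We now allow size-dependent routing. No fixed number of profiles then gives a bounded ratio.

### 6.1 One Profile per Job

**Theorem 7** *For all $L\ge1$, $R(L,0)\le1+(1-1/\alpha)\ln L$. As $L\to\infty$,*
$$R(L,0)=(1-1/\alpha)^\alpha\ln L+O(\ln\ln L).$$

*Proof* *Upper bounds.* For $z\in(0,1]$, let $h(x):=1/\max\{x,z\}$. This corresponds to the profile
$$s(w)=F^c(w)^{-1/\alpha}\max\{x(w),z\}^{-q}.$$
We have $\int h=1+\ln(1/z)$. Also,
$$\theta_h(x)\le\gamma x^{1+q}+(1-\gamma)z^{1+q},$$
with equality for $x\ge z$ and by the AM–GM inequality for $x<z$. Since $x^{1+q}\le\theta_f(x)$ for every shape $f$, Lemma 1 gives
$$R(L,0)\le\big(1+\ln(1/z)\big)\big(\gamma+(1-\gamma)Lz^{1+q}\big)^{\alpha-1}.\tag{9}$$
The choices $z=L^{-\gamma}$ and $z=(L\ln L)^{-\gamma}$ in (9) give the two upper bounds.

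*Lower bound.* Let $f$ be any shape. Hölder's inequality, applied to $y^q=(f^{-q})^\gamma(fy^{1+q})^{1/\alpha}$ on $[0,x]$, gives
$$(\gamma x^{1+q})^\alpha\le\theta_f(x)^{\alpha-1}\int_0^xf(y)y^{1+q}\,dy.$$
Therefore,
$$\int_0^1\Big(\frac{x^{1+q}}{\theta_f(x)}\Big)^{\alpha-1}\frac{dx}x\le\gamma^{-\alpha}\int_0^1f(y)y^{1+q}\int_y^\infty\frac{dx}{x^{2+q}}\,dy=\gamma^{1-\alpha}.\tag{10}$$

Let $L$ be large, $\eta:=1/\ln L$ and $M:=\eta(\eta L)^\gamma$, so that $(M/\eta)^{1+q}/L=\eta$. By (10), some $x\in[1/M,1/2]$ satisfies
$$\theta_f(x)\ge\gamma\,(\ln(M/2))^q\,x^{1+q}.$$
Use the targets $g_z:=z^{-1}\mathbf 1_{[0,z)}$, for all $z<1$ of the form $(1+\eta)^j/M$ with $j\ge0$. One such $z$ lies in $[x,(1+\eta)x]$, and it satisfies
$$\Delta(g_z,f)=\frac{\theta_f(z)}{z^{1+q}}\ge(1+\eta)^{-1-q}\,\gamma\,(\ln(M/2))^q.$$
Proposition 3 now yields
$$R(L,0)\ge(1-O(\eta))\,\gamma^{\alpha-1}\ln(M/2)=\gamma^\alpha\ln L-O(\ln\ln L).\qquad\square$$

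### 6.2 Several Profiles per Job

We need two classical facts.

**(B)** *Bronshtein's theorem* ([12]; see also [13, Theorem 3.2]). For all sufficiently small $\varepsilon$, the concave $1$-Lipschitz functions from $[1,2]$ to $[0,2]$ can be partitioned into $\exp(O(\varepsilon^{-1/2}))$ classes of diameter at most $\varepsilon/2$ in the supremum norm.

**(VG)** *The Varshamov–Gilbert bound* [14, Lemma 4.7]. The cube $\{0,1\}^m$ contains at least $\exp(m/8)$ points with pairwise Hamming distances at least $m/4$.

**Theorem 8** *There are positive constants $\kappa_1,\kappa_2,L_0$, depending only on $\alpha$, such that for all $L\ge L_0$ and $0\le b\le L^{1/8}$,*
$$\kappa_1\min\{t,t^2\}\le R(L,b)-1\le\kappa_2\min\{t,t^2\},\qquad t:=\frac{\ln L}{1+b}.$$

*Proof* Steps 1 and 2 together give the upper bound, and Steps 3 and 4 give the lower bound. We write $I_j:=(2^{-j-1},2^{-j}]$ and $\pi_j(f):=\int_{I_j}f$.

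**Step 1: $R(L,b)=O(1+t)$.** For $b\le1$, this follows from Theorem 7. Otherwise, let $k:=\lfloor b/2\rfloor$ and $n:=\lceil\log_2L\rceil$. Split $\{1,\dots,n\}$ into $k$ groups, possibly empty, of at most $\lceil n/k\rceil$ indices each. Given a nonincreasing shape $f$, set
$$m_\ell:=1+\Big\lfloor k\sum_{j\in\text{group }\ell}\pi_j(f)\Big\rfloor,\qquad \ell=1,\dots,k.$$
These positive integers sum to at most $2k$. So the vector $(m_\ell)$ takes at most $\binom{2k}k\le2^b$ values.

Define $h:=2^{j+1}m_\ell/k$ on $I_{j-1}$ for each $j$ in group $\ell$, and $h:=1$ on $(0,2^{-n}]$. This function depends only on $(m_\ell)$. By monotonicity, $f\le2^{j+1}\pi_j(f)\le h$ on $I_{j-1}$. Hence
$$\theta_h\le\theta_f+1/L,\qquad\int h\le1+4\lceil n/k\rceil.$$
Lemma 1 gives $R(L,b)\le2^{\alpha-1}(1+4\lceil n/k\rceil)=O(1+t)$.

**Step 2: $R(L,b)\le1+O(t^2)$ for sufficiently small $t$.** Let $\varepsilon\in[1/L,1/2]$ be small enough for (B). Consider first the nonincreasing shapes $f\ge\varepsilon$. For these, $\theta_f$ is convex and strictly increasing, and $\theta_f(1)\le\varepsilon^{-q}\le L$. Let $\xi_f$ be the inverse of $\theta_f$, extended by the value $1$ beyond $\theta_f(1)$. It is concave and nondecreasing, with $\xi_f(0)=0$.

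Let $n:=\lceil3\log_2L\rceil$ and $r_j:=2^{-j}L$, so that $r_n\le L^{-2}$. Let $v_j$ be the least integer power of two that is at least $\xi_f(r_j)$. Then $v_0=1$, and $v_j\in\{v_{j-1},v_{j-1}/2\}$ by concavity. For $1\le j\le n$, the function
$$y\in[1,2]\ \longmapsto\ \xi_f(r_jy)/v_j$$
is concave and $1$-Lipschitz, with values in $[1/2,2]$.

Define the *signature* of $f$ as the list of the numbers $v_j$ and of the classes of these $n$ functions in (B). There are at most $2^{\kappa\varepsilon^{-1/2}\ln L}$ signatures, for a constant $\kappa\ge1$. Select one shape for each signature that occurs. If $\hat f$ is the selected shape with the signature of $f$, then
$$\xi_f\le(1+\varepsilon)\,\xi_{\hat f}\quad\text{on }[r_n,\infty).$$

Put $h(x):=\hat f(x/(1+\varepsilon))$ in the library, and note that $\int h\le1+\varepsilon$. For $x\in[0,1]$ and $r:=\theta_f(x)+r_n$, we have $\xi_{\hat f}(r)\ge x/(1+\varepsilon)$. Therefore,
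$$\theta_h(x)=(1+\varepsilon)\,\theta_{\hat f}\Big(\frac x{1+\varepsilon}\Big)\le(1+\varepsilon)\big(\theta_f(x)+L^{-2}\big).$$

For an arbitrary nonincreasing shape $f$, apply this construction to $(1-\varepsilon)f+\varepsilon$. Lemma 1 then holds with
$$H=1+\varepsilon,\qquad u=(1+\varepsilon)(1-\varepsilon)^{-q},\qquad Lv\le2\varepsilon,$$
and gives the ratio $1+O(\varepsilon)$.

Finally, choose $\varepsilon:=(2\kappa t)^2$, which is at least $1/L$ because $b\le L^{1/8}$. The library has at most $2^{(1+b)/2}$ profiles. This is at most $2^b$, since $b\ge1$ when $t$ is small.

**Setting for the lower bounds.** From now on, let $n:=\lfloor(\ln L)/8\rfloor\ge1$ and $\eta:=L^{-1/4}$. All the targets below are bounded by $M:=2\exp(n)\le2L^{1/8}$. Since $q\le1$, we have $(M/\eta)^{1+q}/L\le4L^{-1/4}$.

Suppose that a finite set of such targets contains, for any $2^b$ shapes, a target $g$ with $\Delta(g,f)\ge\Delta_0$ for all these shapes $f$. Then Proposition 3 gives
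$$R(L,b)\ge\big(1-O(L^{-1/4})\big)\,\Delta_0^{\alpha-1}.\tag{11}$$

**Step 3: $R(L,b)=\Omega(t)$.** Let $k:=6(1+b)$, and use the targets
$$g:=\frac1k\sum_{i=1}^k2^{j_i}\mathbf 1_{[0,2^{-j_i})},\qquad j_1,\dots,j_k\in\{1,\dots,n\}.$$

Call $j$ *light* for $f$ if $\pi_j(f)\le4/n$. At least three quarters of the indices are light. Draw $j_1,\dots,j_k$ independently and uniformly. By Hoeffding's inequality, the probability that fewer than $k/2$ draws are light for a given $f$ is at most $\exp(-k/8)<2^{-b}$. Hence, for any $2^b$ shapes, some outcome has at least $k/2$ light draws for each of them.

If $j$ is drawn $\ell\ge1$ times, then $g\ge\ell2^j/k$ almost everywhere on $I_j$. By (4),
$$\int_{I_j}g^{1+q}f^{-q}\ge\Big(\frac\ell{2k}\Big)^{1+q}\pi_j(f)^{-q}\ge\ell\,(2k)^{-1-q}\,\pi_j(f)^{-q}.$$
Summing over the light indices gives $\Delta(g,f)\ge\frac14\big(\frac n{8k}\big)^q$. By (11), $R(L,b)=\Omega(n/k)=\Omega(t)$.

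**Step 4: $R(L,b)\ge1+\Omega(\min\{1,t^2\})$.** Let
$$k:=\lceil6(1+b)/n\rceil,\qquad\delta:=1/k,\qquad m:=nk,\qquad z_i:=\tfrac12(1+\delta)^{i-m}\quad(0\le i\le m).$$
For $\omega=(\omega_0,\dots,\omega_{m-1})\in\{0,1\}^m$, define
$$g_\omega:=\frac1{n+2}\times\begin{cases}2/z_0&\text{on }[0,z_0),\\ (1+\omega_i\delta/3)/z_i&\text{on the left half of }[z_i,z_{i+1}),\\ (1-\omega_i\delta/3)/z_i&\text{on the right half of }[z_i,z_{i+1}),\\ 0&\text{on }[1/2,1].\end{cases}$$

The first interval has mass $2/(n+2)$ and each of the $m$ cells has mass $\delta/(n+2)$, so $\int g_\omega=1$. The function is nonincreasing because $(1-\delta/3)(1+\delta)\ge1+\delta/3$. It is bounded by $M$ because $z_0\ge\exp(-n)/2$. Thus $g_\omega$ is a target.

We have $|\sqrt{1\pm\delta/3}-1|\ge\delta/9$. So if $\omega$ and $\omega'$ differ in at least $m/4$ coordinates,
$$\|\sqrt{g_\omega}-\sqrt{g_{\omega'}}\|_2^2\ge\frac m4\cdot\frac\delta{n+2}\cdot\frac{\delta^2}{81}\ge\frac{\delta^2}{972}>\Big(\frac\delta{32}\Big)^2.$$
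By (VG), there are at least $\exp(m/8)>2^b$ targets separated in this way. For a shape $f$, the function $\sqrt f$ lies within $\delta/64$ of at most one of their square roots.

Hence, for any $2^b$ shapes, some target $g$ satisfies $\|\sqrt f-\sqrt g\|_2\ge\delta/64$ for all of them. Equivalently, $\int\sqrt{fg}\le1-2^{-13}\delta^2$. Jensen's inequality for the probability measure $g(x)dx$ gives
$$\Delta(g,f)^{\alpha-1}\ge\Big(\int\sqrt{fg}\Big)^{-2}\ge1+2^{-12}\delta^2.$$

Finally, $\delta=\Omega(\min\{1,t\})$, and $b\le L^{1/8}$ implies $L^{-1/4}=o(\delta^2)$ uniformly in $b$. For large $L$, (11) therefore gives $R(L,b)\ge1+\Omega(\delta^2)$. □

### 6.3 Consequences for Discretization

Consider a numerical scheme that stores each profile, up to a multiplier, in $b$ bits. Suppose that these bits are decoded using only the distribution of the job and the parameters $L$, $b$ and $\alpha$. Such a scheme is a library, however much computation goes into choosing the bits. The first part of the next result applies to all these schemes. The second part concerns the uniform grid of [1], with unlimited precision.

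**Corollary 9**

1. *For large $L$ and $L^{-1/5}\le\varepsilon\le1$, the least $b$ such that $R(L,b)\le1+\varepsilon$ is $\Theta(\varepsilon^{-1/2}\ln L)$.*
2. *Suppose that each job must use a profile that is affine on $[0,W^{\max}/N)$, or a multiple of its single-job optimal profile. Then the worst-case ratio on lines of $L\ge2$ uniform jobs, with size-dependent routing, is $\Omega(L^{1-1/\alpha}/N)$.*

*Proof* The first claim follows from Theorem 8, because $\varepsilon^{-1/2}\ln L=o(L^{1/8})$.

For the second, consider a uniform job and a profile $s$ that is affine on the first cell, with supremum $\bar s$ there. On the middle third of this cell, $s\ge\bar s/3$ and $F^c\ge1/3$. Hence
$$e(s)\ge3^{-\alpha-1}\,\bar s^{\alpha-1}\,W^{\max}/N.$$
Also, $c\le W^{\max}$, and $x(W^{\max}/N)\ge1/N$ by concavity. By (3), the shape satisfies $f\le3^{\alpha+1}N$ on $(0,1/N)$. So does the shape $f\equiv1$.

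Let $z:=L^{-\gamma}$. We may assume that $z\le1/N$, since otherwise the claim is trivial. The target $g=z^{-1}\mathbf 1_{[0,z)}$ then satisfies $\Delta(g,f)\ge(3^{\alpha+1}Nz)^{-q}$ for every allowed shape. Apply Proposition 3 with $M=L^\gamma$ and $\eta=1/2$. □

The second part covers piecewise constant speeds as well as linear interpolation between grid points. It shows that the convergence as $N\to\infty$ stated in [1] is not uniform over tasks. To guarantee a constant ratio on lines with $A$ edges, the $AN$ steps of that algorithm must number $\Omega(A^{2-1/\alpha})$.

## 7 Conclusion and Future Work

The optimal policy of [1] can outperform each of the three heuristics by a polynomial factor. With size-independent routing, one well-chosen profile per job limits the loss to a constant. With size-dependent routing, a constant ratio requires a number of profiles polynomial in the depth, and Theorem 8 gives the trade-off up to constants for $b\le L^{1/8}$.

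Several questions remain open:

- *Exact constants.* With size-independent routing and $\alpha>2$, the best ratio for one profile lies between $2$ and $2^{\alpha-1}$. The leading constants for Adapt and d-Sweep are also undetermined.
- *Jobs of comparable scales.* The tasks of Proposition 3 reach very large jobs with very small probabilities. Fewer profiles may suffice when all job scales are comparable.
- *Efficient libraries.* Step 2 of Theorem 8 is an existence argument. It does not provide fast encoding or decoding.

## References

[1] Anselmi, J., Gaujal, B., Gottlieb, K.: Time-constrained energy minimization for online execution of a stochastic DAG task. Preprint

[2] Lorch, J.R., Smith, A.J.: Improving dynamic voltage scaling algorithms with PACE. In: ACM SIGMETRICS, pp. 50–61 (2001)

[3] Zhang, Y., Lu, Z., Lach, J., Skadron, K., Stan, M.R.: Optimal procrastinating voltage scheduling for hard real-time systems. In: Design Automation Conference (2005)

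[4] Lu, Z., Zhang, Y., Stan, M., Lach, J., Skadron, K.: Procrastinating voltage scheduling with discrete frequency sets. In: Design, Automation and Test in Europe (2006)

[5] Xu, R., Mossé, D., Melhem, R.: Minimizing expected energy consumption in real-time systems through dynamic voltage scaling. ACM Transactions on Computer Systems **25**(4) (2007)

[6] Xu, R., Melhem, R., Mossé, D.: A unified practical approach to stochastic DVS scheduling. In: EMSOFT (2007)

[7] Armstrong, J.: When is knowing the optimum enough? Quantization for quadratic power scheduling. arXiv:2609.20882 (2026)

[8] Emek, Y., Fraigniaud, P., Korman, A., Rosén, A.: Online computation with advice. Theoretical Computer Science **412**(24), 2642–2656 (2011)

[9] Elias, P.: Universal codeword sets and representations of the integers. IEEE Transactions on Information Theory **21**(2), 194–203 (1975)

[10] Birgé, L.: Estimating a density under order restrictions: nonasymptotic minimax risk. Annals of Statistics **15**(3), 995–1012 (1987)

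[11] Knopp, K.: Über Reihen mit positiven Gliedern. Journal of the London Mathematical Society **3**, 205–211 (1928)

[12] Bronshtein, E.M.: ε-entropy of convex sets and functions. Siberian Mathematical Journal **17**, 393–398 (1976)

[13] Guntuboyina, A., Sen, B.: Covering numbers for convex functions. IEEE Transactions on Information Theory **59**(4), 1957–1965 (2013)

[14] Massart, P.: Concentration Inequalities and Model Selection. Lecture Notes in Mathematics, vol. 1896. Springer (2007)

[15] Lorentz, G.G.: On the theory of spaces Λ. Pacific Journal of Mathematics **1**, 411–429 (1951)
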